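# The critical smoothness for white noise equivalence in Poisson GLARMA models with positive coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when inference on the regression function of a Poisson GLARMA model reduces to a Gaussian problem. The model has working residuals and finitely many positive moving average coefficients, and the regression function lies in a Hölder ball of order $s$. Let $\kappa$ be the moment index of the derivative of the log-intensity with respect to the intercept. Assume that the moving average coefficients are known and that the filter is stable in $L^r$ for some $r>2$. We prove that the model is globally asymptotically equivalent, in Le Cam's sense, to an explicit Gaussian white noise model if $s>s^\star=\max\{1/2,\,1/(\kappa-2)\}$, and that it is not if $s<s^\star$. The threshold equals the classical value $1/2$ under weak feedback and can be arbitrarily large otherwise. We also give a version with unknown coefficients, whose threshold is sharp for first-order models.

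## 1. Introduction

Counts recorded over time, such as hospital admissions or sequencing reads in a kinetic experiment, usually combine a smooth trend with serial dependence. The GLARMA models of Davis, Dunsmuir and Streett (2003, 2005) describe both features and have an explicit likelihood. Given $\mathcal F_{t-1}=\sigma(Y_u,\,u<t)$, the count $Y_t$ is Poisson with mean $\mu_t$, where

$$\mu_t=e^{W_t},\qquad W_t=\eta_t+\sum_{j=1}^q\gamma_jE_{t-j},\qquad E_t=Y_te^{-W_t}-1, \tag{1}$$

and $\eta_t$ is the regression term.

Gomtsyan, Lévy-Leduc, Ouadah and Sansonnet (2020) select variables in (1) by replacing the likelihood with the least squares criterion of a linear model. Their experiments use a hundred Fourier covariates, so that $\eta_t=f(t/n)$ for an essentially nonparametric function $f$. Their theoretical result concerns $q=1$ without covariates. This raises a basic question: does the problem of learning $f$ from the counts really reduce to a Gaussian one?

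Asymptotic equivalence makes the question precise, because it transfers all procedures and all bounded risks from one model to another. For independent data it holds under smoothness $s>1/2$. See Brown and Low (1996) for Gaussian regression, Nussbaum (1996) for densities and Grama and Nussbaum (1998) for generalized linear models. Grama and Nussbaum (2002) treat general regular families, using moments of the score whose order grows without bound as $s\downarrow1/2$.

Results for dependent data include local equivalence for autoregression (Grama and Neumann, 2006) and equivalence for Gaussian processes (Golubev, Nussbaum and Zhou, 2010; Schmidt-Hieber, 2014). We are not aware of such a result for observation-driven count series.

Our goal is to answer the question for (1) when all $\gamma_j>0$, under a moment stability condition on the filter. The answer differs from the independent case. The derivative of $W_t$ follows a linear recursion with random coefficients, and such recursions can produce power tails (Kesten, 1973). Heuristically, if the tail index is $\kappa$, some short stretch of the series reacts to changes in $f$ of size $n^{-1/\kappa}$. White noise only resolves local changes of size $n^{-s/(2s+1)}$. We prove that, for $s>1/2$ and known coefficients, comparing these two scales decides equivalence. The case where the scales coincide is left open.

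Section 2 states the theorems and the propositions on which they rest. Section 3 evaluates the threshold in examples, and Section 4 contains the proofs.

## 2. Statistical inference

### 2.1. The experiments

Fix $\theta_-<\theta_+$, $s>0$ and $L>0$, and put $k=\lceil s\rceil-1$. Let $\Sigma$ be the set of functions $f:[0,1]\to[\theta_-,\theta_+]$ with $|f^{(k)}(x)-f^{(k)}(x')|\le L|x-x'|^{s-k}$. The experiment $\mathcal E_n$ consists in observing $Y_1,\dots,Y_n$ from (1), with $\eta_t=f(t/n)$, $f\in\Sigma$, and $E_t=0$ for $t\le0$.

Le Cam's distance $\Delta$ is the infimum of the $\varepsilon\in[0,1]$ for which parameter-free Markov kernels transform each experiment into the other, with total variation error at most $\varepsilon$ uniformly in the parameter. We write $\mathcal E_n\approx\mathcal G_n$ when $\Delta(\mathcal E_n,\mathcal G_n)\to0$.

Call $t$ a *renewal* if $Y_t=\dots=Y_{t-q+1}=0$. The last $q$ residuals then equal $-1$, whatever the parameters. For $q=1$, this fact underlies the ergodicity proof of Davis et al. (2003).

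Let $\mathbb E_\eta$ refer to (1) started from a renewal at time $0$, with a deterministic sequence $(\eta_t)$ in $[\theta_-,\theta_+]$. Write $\mathbb E_\theta$ when $\eta_t\equiv\theta$. If $\tau\ge1$ is the next renewal, we call $w=(Y_1,\dots,Y_\tau)$ a *cycle*. Holding the counts fixed, put

$$D_t=\sum_{u=1}^t\frac{\partial W_t}{\partial\eta_u},\qquad \overline D_t=\sum_{u=1}^t\Big|\frac{\partial W_t}{\partial\eta_u}\Big|.$$

Thus $D_t=1-\sum_j\gamma_j(1+E_{t-j})D_{t-j}$ is the derivative with respect to the intercept. Its moment index is

$$\kappa=\sup\Big\{r>0:\ \sup_{\theta\in[\theta_-,\theta_+]}\ \sup_{t\ge 1}\ \mathbb E_\theta|D_t|^r<\infty\Big\}. \tag{2}$$

Our stability condition is the following.

**(H)** There is $r_0>2$ such that $\sup_\eta\sup_t\mathbb E_\eta\overline D_t^{\,r_0}<\infty$.

It implies $\kappa>2$ and is checked in examples in Section 3. The Fisher information per observation and the variance stabilizing map are

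$$I(\theta)=\frac{\mathbb E_\theta\sum_{t\le\tau}\mu_tD_t^2}{\mathbb E_\theta\tau},\qquad \Gamma(\theta)=\int_{\theta_-}^\theta\sqrt{I(u)}\,du.$$

With $B$ a Brownian motion, the experiment $\mathcal G_n$ consists in observing

$$dZ(x)=\Gamma(f(x))\,dx+n^{-1/2}dB(x),\qquad 0\le x\le1,\quad f\in\Sigma. \tag{3}$$

### 2.2. Equivalence results

**Theorem 1.** *Let $q<\infty$, let $\gamma\in(0,\infty)^q$ be known, and assume (H). Put*

$$s^\star=\max\Big\{\frac12,\ \frac1{\kappa-2}\Big\}.$$

*(i) If $s>s^\star$, then $\mathcal E_n\approx\mathcal G_n$.*

*(ii) If $s<s^\star$ or $s=1/2$, then $\Delta(\mathcal E_n,\mathcal G_n)$ does not tend to $0$.*

*(iii) If $\kappa<2+1/s$, then $\limsup_n\Delta(\mathcal E_n,\mathcal G_n)=1$. This also holds without (H), for any Lipschitz function in place of $\Gamma$.*

In case (i), every variable selection rule in one experiment has a counterpart in the other whose selected set has the same law, up to $o(1)$ in total variation. This holds for any number of covariates $\phi_j(t/n)$, provided that the regression function lies in $\Sigma$. For weak effects, one obtains a linear model of the form used by Gomtsyan et al. (2020).

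**Corollary 1.** *In case (i), let $f^0\in\Sigma$ be known and let $\phi_1,\dots,\phi_p$ be bounded functions, with $p=p_n$ arbitrary. Restrict $\mathcal E_n$ to those $f=f^0+\sum_j\beta_j\phi_j\in\Sigma$ with $\|f-f^0\|_\infty\le n^{-s/(2s+1)}\log n$. This experiment is asymptotically equivalent to*

$$\mathcal Y=\mathcal X\beta+\mathcal N(0,\mathrm{Id}_p),\qquad (\mathcal X^\top\mathcal X)_{jk}=n\int_0^1 I(f^0)\,\phi_j\phi_k .$$

### 2.3. Unknown moving average coefficients

Now let $\gamma$ range over a compact box $\mathcal C\subset(0,\infty)^q$ with nonempty interior, and call the resulting experiment $\mathcal E_n'$. Let $\nabla W_t$ be the gradient in $(\theta,\gamma)$. Define $\kappa'$ as in (2), with $|\nabla W_t|$ in place of $|D_t|$ and with the supremum also taken over $\mathcal C$. If (H) holds uniformly on $\mathcal C$, then $\kappa'>2$, and we set

$$\mathcal I(\theta,\gamma)=\frac{\mathbb E\sum_{t\le\tau}\mu_t\nabla W_t\nabla W_t^\top}{\mathbb E\tau},\qquad b=\frac{\mathcal I_{\gamma\theta}}{\sqrt{\mathcal I_{\theta\theta}}},\qquad J=\mathcal I_{\gamma\gamma}-bb^\top .$$

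For $\gamma^0\in\mathcal C$, put $\Psi_{\gamma^0}(\theta,\gamma)=\Gamma(\theta,\gamma^0)+b(\theta,\gamma^0)^\top(\gamma-\gamma^0)$.

The experiment $\mathcal G'_n$ has two stages, like that of Carter (2007) for regression with unknown variance. One observes

$$\tilde\gamma\sim\mathcal N\Big(\gamma,\Big(n\int_0^1J(f(x),\gamma)\,dx\Big)^{-1}\Big),\qquad dZ(x)=\Psi_{\bar\gamma}(f(x),\gamma)\,dx+n^{-1/2}dB(x).$$

Here $\bar\gamma$ is the point of $\mathcal C$ nearest to $\tilde\gamma$, and $B$ is independent of $\tilde\gamma$.

**Theorem 2.** *Assume (H) uniformly on $\mathcal C$. If $s>\max\{1/2,1/(\kappa'-2)\}$, then $\mathcal E'_n\approx\mathcal G'_n$. If $q=1$ and $s$ is below this threshold, the equivalence fails.*

### 2.4. Intermediate results

The theorems rest on three propositions. To treat both settings together, let $\vartheta$ denote either $\theta$ or $(\theta,\gamma)$. It ranges over a box $\Theta\subset\mathbb R^d$, and $\kappa$ means $\kappa'$ in the second case. Let $P_\vartheta$ be the law of a cycle and let $\xi_\vartheta=\nabla\log P_\vartheta$ be its score, so that $\mathbb E\,\xi\xi^\top=\mathbb E\tau\cdot\mathcal I$.

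**Proposition 1.** *Let $2<r<\min(\kappa,4)$. Then $\sup_\vartheta\mathbb E_\vartheta|\xi_\vartheta|^r<\infty$ and, for $\vartheta,\vartheta+z\in\Theta$,*

$$\mathbb E_\vartheta\Big(\sqrt{P_{\vartheta+z}/P_\vartheta}-1-\tfrac12z^\top\xi_\vartheta\Big)^2\le C|z|^r. \tag{4}$$

*Moreover, $\mathcal I$ is positive definite and Hölder continuous of order $r/2-1$ on $\Theta$.*

A bound of type (4) is a hypothesis in Grama and Nussbaum (2002). Here it follows from moments of the first derivative alone.

The next result replaces the Hungarian construction. Let $N$ be a power of $2$. For $M=2,4,\dots,N$, let $\mathsf H_M$ be the orthogonal projection of $\mathbb R^N$ onto the Haar vectors with support of length $M$. We include the constants in $\mathsf H_N$. These matrices act componentwise on $(\mathbb R^d)^N$.

**Proposition 2.** *Let $2<r<4$, $a=(r-2)/4$, $\mathsf A=\sum_MM^{-a}\mathsf H_M$, and let $\ell\ge\log N$ be an integer. Let $w_1,\dots,w_N$ be independent discrete variables, and let $\zeta_t\in\mathbb R^d$ be a function of the $w_u$ with $t-\ell\le u\le t$. Assume that*

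$$\mathbb E[\zeta_t\mid w_u,\,u<t]=0,\qquad \mathbb E\zeta_t\zeta_t^\top=\mathrm{Id},\qquad \mathbb E|\zeta_t|^r\le C_0.$$

*Then $(w_t)$ can be coupled with a standard Gaussian vector $Z$ so that*

$$\mathbb E\langle v,\zeta-Z\rangle^2\le C\ell^C\|\mathsf Av\|^2\qquad\text{for all }v\in(\mathbb R^d)^N,$$

*where $C$ depends only on $r$, $d$ and $C_0$.*

The last proposition provides the rare cycles that destroy equivalence.

**Proposition 3.** *Let $\gamma$ be known, $r>\kappa$ and $0<\varepsilon<1$. There are arbitrarily large $y$ for which one can find $\theta,\theta'\in[\theta_-,\theta_+]$ and a set $A$ of cycles with*

$$|\theta-\theta'|\le1/y,\qquad P_\theta(A)\ge y^{-r},\qquad P_\theta(A)\ge(1+y^{-\varepsilon}/4)\,P_{\theta'}(A).$$

## 3. Examples

Write $|\gamma|_1=\sum_j\gamma_j$ and $\underline\mu=e^{\theta_--|\gamma|_1}$.

**Proposition 4.** *(a) If $|\gamma|_1^2(1+1/\underline\mu)<1$, then (H) holds. If $|\gamma|_1^4(1+6/\underline\mu+7/\underline\mu^2+1/\underline\mu^3)<1$, then (H) holds and $s^\star=1/2$.*

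*(b) Let $q=1$ and $\gamma=\exp(-\lambda e^{-\theta_-})$, with $\lambda>0$ fixed. As $\theta_-\to\infty$, we have $\kappa\to1+2\lambda$. If $\lambda>1/2$, then (H) holds for large $\theta_-$ and*

$$s^\star\longrightarrow\max\Big\{\frac12,\ \frac1{2\lambda-1}\Big\}.$$

Part (a) applies to two of the coefficient vectors simulated by Gomtsyan et al. (2020). It gives $s^\star=1/2$ for $\gamma=1/2$ when $\theta_-\ge1/2$, and for $\gamma=(1/2,1/4)$ when $\theta_-\ge2.2$.

Part (b) shows that the values of $s^\star$ are dense in $[1/2,\infty)$. Hence no fixed amount of smoothness suffices for all models satisfying (H), although their Fisher information is finite and their counts have moments of all orders.

## 4. Proofs

Constants $c,C>0$ do not depend on $n$ or on the parameter. On $\mathbb R^d$ and $\mathbb C^d$, $|\cdot|$ is the maximum norm.

### 4.1. Preliminary bounds

Put $R_t=1+E_t\ge0$. Since the $\gamma_j$ are positive, $\mu_t\ge\underline\mu$. For $\lambda\ge0$ it follows that

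$$\mathbb E[e^{\lambda R_t}\mid\mathcal F_{t-1}]\le\exp\{\underline\mu(e^{\lambda/\underline\mu}-1)\}.$$

So $\mu_t$ and $Y_t$ have bounded moments of all orders.

From any state, the next $q$ values of $R_t$ are at most $2$ with probability at least $2^{-q}$. After that, $q$ zeros follow with probability at least $c$. Hence, uniformly in $\eta$ and $\gamma$,

$$\tau\text{ and }V=\sum_{t\le\tau}(1+R_t)\text{ have exponential tails, and }U=\sum_{t\le\tau}(1+Y_t+\mu_t)\text{ has all moments.} \tag{5}$$

The same holds for the initial segment of $\mathcal E_n$, up to its first renewal.

Let $S=\max_{t\le\tau}|\nabla W_t|$, the gradient being taken in $\vartheta$. We have $\mathbb ES^r\le\sum_t\mathbb E[|\nabla W_t|^r;\tau\ge t]$. Decomposing according to the last renewal before $t$ gives $\mathbb E|\nabla W_t|^r\le\mathbb E[\tau S^r]$. By Hölder's inequality and (5),

$$\kappa=\sup\{r:\ \sup_\vartheta\mathbb E_\vartheta S^r<\infty\}. \tag{6}$$

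Likewise, (H) bounds the moments of $\max_{t\le\tau}\overline D_t$ of every order below $r_0$. Since $S\le V\max_{t\le\tau}\overline D_t$, this also gives $\kappa'>2$.

Finally, put $\nu=e^{\theta-|\gamma|_1}$. Let $A_0=\{w=(0)\}$ and, for $1\le j\le q$, let $A_j$ be the set of cycles that begin with a one followed by $j$ zeros. Then

$$P_\vartheta(A_0)=e^{-\nu},\qquad P_\vartheta(A_j)=\nu e^{-\nu}\prod_{i\le j}\exp(-\nu e^{\gamma_i/\nu}). \tag{7}$$

These probabilities are smooth in $\vartheta$, and $\vartheta$ is a smooth function of them.

### 4.2. Proof of Proposition 1

Fix $\vartheta$ and a cycle $w$. The functions $\omega_t(z)=W_t(\vartheta+z)-W_t(\vartheta)$ are entire. The log-likelihood ratio of the cycle is

$$L_w(z)=\sum_{t\le\tau}\{Y_t\omega_t(z)-\mu_t(e^{\omega_t(z)}-1)\}.$$

Let $Q_\varrho$ be a real cube of side $\varrho$ with a vertex at $0$, oriented so that $\vartheta+Q_\varrho\subset\Theta$ for all $\varrho\le c$. We first show that stability on real parameters implies stability on complex ones.

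**Lemma 1.** *For every $K$ there are $C$ and $\delta_0>0$ with the following property. Let $0<\varrho\le\delta\le\delta_0$ and $V\le K\log(1/\delta)$. If $|\omega_t|\le\delta$ on $Q_\varrho$ for all $t\le\tau$, then $|\omega_t(z)|\le C\delta$ for all $t\le\tau$ and all complex $z$ with $|z|\le2\varrho$.*

*Proof.* By (1), with $k_t=C(1+\sum_jR_{t-j})\ge1$,

$$|\omega_t|\le k_t\max(|z|,|\omega_{t-1}|,\dots,|\omega_{t-q}|) \tag{8}$$

whenever this maximum is at most $1$. We have $\prod_tk_t\le e^{CV}\le\delta^{-CK}$, and $k_t\le\delta^{-1/4}$ for small $\delta$. Thus $\{1,\dots,\tau\}$ splits into at most $4CK+1$ consecutive segments, on each of which $\prod k_t\le\delta^{-1/2}$.

We show by induction on $i$ that $|\omega_t(z)|\le1$ for $|z|\le\varrho\delta^{-a_i}$ and all $t$ in the first $i$ segments. Here $a_i>0$ depends only on $i$, and $a_0=1/4$.

Assume this for $i$, and let $k=\lceil2/a_i\rceil$. By Cauchy's estimates, each such $\omega_t$ is within $\delta$ of its Taylor polynomial of degree $k$ on $|z|\le\varrho\delta^{-a_i/2}$. That polynomial is therefore bounded by $2\delta$ on $Q_\varrho$. Norms on polynomials of degree at most $k$ are equivalent, so

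$$|\omega_t(z)|\le C\delta(1+|z|/\varrho)^k\qquad\text{for }|z|\le\varrho\delta^{-a_i/2}. \tag{9}$$

Take $a_{i+1}=1/(4k)$. On $|z|\le\varrho\delta^{-a_{i+1}}$, both $|z|$ and these $|\omega_t|$ are at most $C\delta^{3/4}$. By (8), $|\omega_t|\le C\delta^{1/4}\le1$ throughout the next segment. This completes the induction. After the last segment, (9) gives the lemma. ∎

Let $\rho=\rho(\vartheta,w)$ be the largest radius, at most $1$, such that $|L_w(z)|\le1$ for all complex $|z|\le\rho$. We claim that

$$\sup_\vartheta\mathbb E_\vartheta\,\rho^{-r}<\infty. \tag{10}$$

Take $r<r'<\kappa$ and $\varepsilon>0$ with $(1-\varepsilon)r'>r$. For small $h$, put $\delta=h^\varepsilon$ and

$$G=\{V\le K\log(1/\delta),\ U\le\delta^{-1/2}\}.$$

For large $K$, (5) gives $P_\vartheta(G^c)\le Ch^{r'}$. Let $\varrho_1>0$ be the largest $\varrho\le\delta$ such that all the $|\omega_t|$ are at most $\delta$ on $Q_\varrho$. On $G$, Lemma 1 gives $|L_w(z)|\le CU\delta\le1$ for $|z|\le2\varrho_1$. Hence $\rho\ge\varrho_1$.

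Suppose that $w\in G$ and $\varrho_1<\delta$. Then some $|\omega_t|$ reaches $\delta$ on $Q_{\varrho_1}$, and its second derivatives there are at most $C\delta/\varrho_1^2$. Consequently $|\nabla W_t(\vartheta+z)|\ge c\delta/\varrho_1$ on a fixed fraction of that cube. Throughout the cube, $P_{\vartheta+z}(w)\ge P_\vartheta(w)/e$. For $x<\delta$ we obtain

$$(\delta/x)^{r'}P_\vartheta(G,\ x/2<\varrho_1\le x)\le\frac C{x^d}\int_{Q_x}\mathbb E_{\vartheta+z}S^{r'}\,dz\le C.$$

Summing over $x=h,h/2,\dots$ gives $P_\vartheta(\rho\le h)\le Ch^{(1-\varepsilon)r'}$, which proves (10). Since $|\xi_\vartheta|\le C/\rho$, the moment bound on the score follows.

To prove (4), let $|z|=h$ be small. On $\{\rho\ge2h\}$, Cauchy's estimates bound the square in (4) by $C(h/\rho)^4\le C(h/\rho)^r$. The complement contributes at most

$$C\,\mathbb E_\vartheta(h/\rho)^r+C\,P_{\vartheta+z}\big(\rho(\vartheta,w)<2h\big).$$

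By the Schwarz lemma, $\rho(\vartheta+z,w)\ge6h$ implies $\rho(\vartheta,w)\ge2h$. Applying (10) at both points proves (4).

Comparing the expansions (4) at two nearby points shows that the derivative of $\vartheta\mapsto\sqrt{P_\vartheta}\in\ell^2$ is Hölder of order $r/2-1$. By Cauchy–Schwarz and (5), $\mathbb E_\vartheta\tau$ is Lipschitz. This gives the regularity of $\mathcal I$. Finally, a null direction of $\mathcal I$ would annihilate the derivatives of all the probabilities (7), which is impossible. ∎

### 4.3. Proof of Proposition 2

We transport $\zeta$ along an Ornstein–Uhlenbeck interpolation, as in Otto and Villani (2000), and bound the velocity by exchangeable pairs, following Bonis (2020). The additional ingredient is that each Haar scale moves at its own speed. Write $\lesssim$ for an inequality up to a factor $C\ell^C$.

**The interpolation.** The assumptions imply that $\zeta$ has identity covariance. Let $Z^0$ be an independent standard Gaussian vector, and let $\lambda=C_1\ell^{C_1}$, with $C_1$ chosen below. For $1/N\le x\le N$, put

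$$\mathsf C_x=e^{-x\mathsf A-\lambda\mathsf A^2},\qquad X_x=\mathsf C_x\zeta+(\mathrm{Id}-\mathsf C_x^2)^{1/2}Z^0,\qquad \mathsf B_x=\mathsf C_x(\mathrm{Id}-\mathsf C_x^2)^{-1/2}.$$

The eigenvalues of $\mathsf A$ are at least $N^{-1/2}$. Therefore both $\mathbb E\langle v,X_{1/N}-\zeta\rangle^2$ and $\mathbb E\langle v,X_N-Z^0\rangle^2$ are $\lesssim\|\mathsf Av\|^2$.

The laws of $X_x$ solve the continuity equation with the square integrable velocity field

$$\mathbb E[\dot X_x\mid X_x]=-\mathsf A\mathsf C_x\,\mathbb E[\zeta-\mathsf B_xZ^0\mid X_x].$$

By the superposition principle (Ambrosio, Gigli and Savaré, 2008, Theorem 8.2.1), such laws are the marginals of a process whose paths are integral curves of the field. Glue the coupling of its endpoints to the two couplings above. By Minkowski's inequality, and since $\int_{1/N}^Ndx/x\le2\ell$, it remains to prove that

$$\mathbb E\big(\mathbb E[\langle u,\zeta-\mathsf B_xZ^0\rangle\mid X_x]\big)^2\lesssim\|u\|^2/x^2\qquad\text{for all }u. \tag{11}$$

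**Truncation.** Fix $x$ and drop it from the notation. Let $b_j=\max_t(\mathsf B^j)_{tt}$. On scale $M$, the eigenvalue of $\mathsf B^2$ is $\{\exp(2xM^{-a}+2\lambda M^{-2a})-1\}^{-1}$. Also $(\mathsf H_M)_{tt}\le2/M$. Summing over dyadic $M$ and using $2a<1$ gives

$$b_2\le C\min(\lambda^{-1},x^{-1/a}),\qquad b_4\le Cx^{-1/a}\ \ (x\ge1),\qquad b_4\le Cx^{-2}\ \ (x\le1).$$

Choose $T^2=c\,\ell^{-1}\max(\lambda,x^{1/a})$ with $c$ small. Since $r-2=4a$,

$$(\ell+1)b_2T^2\le1,\qquad T^{2-r}\lesssim x^{-2},\qquad T^{4-r}b_4\lesssim x^{-2}. \tag{12}$$

Let $\zeta^{(t)}$ be obtained by resampling $w_t$. Put $F_t=\zeta^{(t)}-\zeta$, and let $F_{tt}\in\mathbb R^d$ be its $t$-th component. The vector $F_t$ is supported in $[t,t+\ell]$, and the sequence $(F_t)$ is $2\ell$-dependent. Moreover,

$$\mathbb E\|F_t\|^r\le C\ell^2,\qquad \mathbb E[F_{tt}\mid w_1,\dots,w_N]=-\zeta_t,\qquad \tfrac12\mathbb E[F_tF_{tt}^\top]=\mathbb E[\zeta\zeta_t^\top].$$

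For $y\in(\mathbb R^d)^N$, set $G_t=y_t^\top F_{tt}\mathbf 1\{\|F_t\|\le T\}$ and define a matrix $\Xi$ by $\Xi y=\frac12\sum_t\mathbb E[G_tF_t]$. The matrix $\mathrm{Id}-\Xi$ is banded, and its norm is at most $C\ell^3T^{2-r}$. Choose $C_1$ so that this is at most $1/2$, and take $y=\Xi^{-1}u$.

**The Stein identity.** Let $\delta_t=\mathsf BF_t$. Then $\|\delta_t\|^2\le(\ell+1)b_2\|F_t\|^2\le\|F_t\|^2/T^2$. Put

$$e_t=\exp\big(\langle\delta_t,Z^0\rangle-\tfrac12\|\delta_t\|^2\big).$$

Exchanging $w_t$ with its copy changes the sign of $G_t$. It has the same effect on $X$ as shifting $Z^0$ by $\delta_t$. The Gaussian shift formula therefore gives $\mathbb E[G_t(1+e_t)\mid X]=0$.

Add $\frac12\sum_tG_t(1+e_t)$ inside the conditional expectation in (11). It becomes $\mathbb E[S_0+S_1+S_2\mid X]$, where

$$S_0=\langle u-y,\zeta\rangle-\sum_ty_t^\top F_{tt}\mathbf 1\{\|F_t\|>T\},$$

$$S_1=\frac12\Big\langle\sum_t(G_t\delta_t-\mathbb E[G_t\delta_t]),Z^0\Big\rangle,\qquad S_2=\frac12\sum_tG_t\big(e_t-1-\langle\delta_t,Z^0\rangle\big).$$

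The summands of $S_0$ are centred, by antisymmetry. Local dependence gives $\mathbb ES_0^2\lesssim\|u\|^2T^{2-r}$ and

$$\mathbb ES_1^2\lesssim\sum_t\mathbb E[G_t^2\|\delta_t\|^2]\lesssim\|u\|^2T^{2-r}.$$

For $S_2$, integrate over $Z^0$ and use $0\le e^z-1-z\le z^2$ on $[-1,1]$. This yields

$$\mathbb ES_2^2\le\sum_{t,t'}\mathbb E\big[|G_tG_{t'}|\langle\delta_t,\delta_{t'}\rangle^2\big].$$

The terms with $|t-t'|\le2\ell$ are bounded as for $S_1$. In the other terms, $F_t$ and $F_{t'}$ are independent and

$$\langle\delta_t,\delta_{t'}\rangle^2\le k_{tt'}\|F_t\|^2\|F_{t'}\|^2,\qquad k_{tt'}=\sum_{i=t}^{t+\ell}\sum_{j=t'}^{t'+\ell}(\mathsf B^2)_{ij}^2 .$$

The symmetric matrix $(k_{tt'})$ has row sums at most $(\ell+1)^2b_4$. By Cauchy–Schwarz, $(\mathbb E[\|F_t\|^3;\|F_t\|\le T])^2\lesssim T^{4-r}$. These terms therefore contribute $\lesssim\|u\|^2T^{4-r}b_4$. Now (11) follows from (12). ∎

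### 4.4. Proof of Theorem 1(i) and Corollary 1

We follow the scheme of Nussbaum (1996), which compares likelihoods on short bins and then removes the localization. Steps 1 to 4 also cover unknown $\gamma$. Write $\vartheta(x)$ for $f(x)$ or $(f(x),\gamma)$, and put $\vartheta_t=\vartheta(t/n)$ and $s_1=\min(s,1)$. We extend $f$ as a constant beyond $1$.

Choose $2+1/s<r<\min(\kappa,4)$, and let $h=n^{-\upsilon}$ with $1/r<\upsilon<s/(2s+1)$. Then $nh^r\to0$ at a polynomial rate. Let $\ell=\lceil\log^4n\rceil$, and let $N$ be the power of $2$ in $(h^{-2}/2,h^{-2}]$. Divide $[0,n)$ into bins $[t_k,t_{k+1})$ with integer lengths between $N/2$ and $N$.

We use the standard interpolation inequality for functions $g$ with bounded Hölder norm of order $s$ and $\|g\|_\infty\le H\le C$:

$$|g(x)-g(x')|\le CH\big(|x-x'|/H^{1/s}\big)^{s_1}. \tag{13}$$

**Step 1: freezing the parameter within cycles.** Consider a cycle that follows a renewal at $t$. Interpolate linearly between the sequence $(\eta_{t+u})_{u\ge1}$ and the constant $\eta_t$. The score along this path is at most $Cn^{-s_1}\tau U\max_{u\le\tau}\overline D_u$.

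By (H) and (5), the squared Hellinger distance between the two cycle laws is at most $Cn^{-2s_1}=o(1/n)$. There are at most $n$ cycles. Up to $o(1)$ in total variation, we may therefore assume that the cycle following a renewal at $t$ has law $P_{\vartheta_t}$.

This frozen model has a simple representation. Draw independent cycles $w_t\sim P_{\vartheta_t}$ for all $t\ge0$. After the initial segment, follow the chain $t\mapsto t+|w_t|$, where $|w_t|$ is the length of $w_t$. Let $\mathcal P_n$ be the experiment in which the chain is instead restarted at every $t_k$, and one observes the cycles that it starts in $[t_k,t_{k+1})$. The bins of $\mathcal P_n$ are independent. In either experiment, $\chi_t$ indicates that the chain visits $t$.

Call $u$ a *barrier* if $t+|w_t|\le u$ for all $t<u$. Every chain started before a barrier visits it. A given time is a barrier with probability at least $\prod_{j\ge1}\inf_\vartheta P_\vartheta(\tau\le j)>0$.

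Outside an event of probability smaller than any power of $1/n$, every interval of length $\ell/3$ contains a barrier. Indeed, all the $|w_t|$ are at most $\log^2n$ outside such an event. The interval contains $c\log^2n$ disjoint stretches of that length. These stretches independently have probability at least $c$ that none of their cycles jumps over their endpoint.

**Step 2: a preliminary estimator.** Let $\mathcal T$ be the union of the intervals $[t_k+\ell,t_{k+1}-\ell)$ over odd $k$. From a fixed countable subset of the parameter space, dense for the uniform norm, choose the first $\hat\vartheta$ that satisfies

$$\Big|\sum_{t\in\mathcal J\cap\mathcal T}\chi_t\big(\mathbf 1\{w_t\in A_j\}-P_{\hat\vartheta_t}(A_j)\big)\Big|\le\sqrt{|\mathcal J|}\,\log n$$

for all integer intervals $\mathcal J$ and $0\le j\le q$. This is an estimator of Nemirovski's (1985) type. By Azuma's inequality, the true parameter satisfies these constraints with half the right side, with probability tending to one. Hence $\hat\vartheta$ exists with probability tending to one.

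Let $g=P_{\hat\vartheta(\cdot)}(A_j)-P_{\vartheta(\cdot)}(A_j)$, and suppose that $H=\|g\|_\infty\ge h/\log^2n$. By (13), $g$ has constant sign and $|g|\ge H/2$ on an interval of $cnH^{1/s}\gg N$ time points. The barriers ensure that a fraction $c/\ell$ of these points lie in $\mathcal T$ and are visited. Hence $H\sqrt{nH^{1/s}}\le C\ell\log n$, which contradicts the choice of $h$.

By (7), $\|\hat\vartheta-\vartheta\|_\infty\le Ch/\log^2n$ with probability tending to one, uniformly in the parameter.

**Step 3: cutting the series.** In bin $k$, let $\alpha_k$ be the last renewal at or before $t_k+\ell$. Let $\alpha_k'$ be the first renewal at or after $t_{k+1}-\ell$. The *core* of the bin consists of these two times and the cycles between them. Because of the barriers, the frozen model and $\mathcal P_n$ have identical cores with probability tending to one. The estimator $\hat\vartheta$ is a function of the cores.

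In either experiment, the missing pieces are independent given the cores. Apart from the initial segment, each piece is a function of at most $2\ell$ of the $w_t$. It may be conditioned on the chain visiting a specified time, which is an event of probability at least $c$. Conditioning on such an event multiplies a Hellinger distance by at most $2/\sqrt c$.

Simulate the missing pieces under $\hat\vartheta$. By (4), the total squared Hellinger error is at most $C(n/N)\ell h^2\le C\ell nh^4\to0$. The initial segment adds $o(1)$: its law is uniformly tight on a countable set, and each point probability is uniformly continuous in the parameter. Both experiments are thus asymptotically equivalent to their cores, and $\mathcal E_n\approx\mathcal P_n$.

**Step 4: comparison on one bin.** Fix a parameter $\vartheta^0$, and consider the parameters with $\|\vartheta-\vartheta^0\|_\infty\le h$. All expectations in this step are under $\vartheta^0$, and all bounds are uniform in $\vartheta^0$ and $\vartheta$. Put $g_t=\vartheta_t-\vartheta_t^0$, $\xi_t=\xi_{\vartheta^0_t}(w_t)$ and

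$$e_t=\sqrt{P_{\vartheta_t}(w_t)/P_{\vartheta_t^0}(w_t)}-1,\qquad l_t=\log(1+e_t)\,\mathbf 1\{|e_t|\le\tfrac12\}.$$

Proposition 1 gives $\mathbb E\min(e_t^2,e_t^4)\le Ch^r$. In particular, $|e_t|>1/2$ has probability at most $Ch^r$ under both cycle laws. Using also $\mathbb Ee_t=-\mathbb Ee_t^2/2$, we obtain for every fixed $k$

$$\mathbb E(l_t-\tfrac12g_t^\top\xi_t)^2\le Ch^r,\qquad |\mathbb El_t|\le Ch^2,\qquad \mathbb Ee^{kl_t}\le1+C_kh^2. \tag{14}$$

The likelihood ratio $\mathcal L$ of the bin satisfies $\sqrt{\mathcal L}=\prod_t(1+\chi_te_t)$. Let $\Lambda=\sum_t\chi_tl_t$. By (14) and $Nh^2\le1$, every moment of $e^\Lambda$ is bounded. Moreover, $\sqrt{\mathcal L}=e^\Lambda$ unless some $|e_t|$ exceeds $1/2$. Hölder's inequality gives

$$\mathbb E(\sqrt{\mathcal L}-e^\Lambda)^2\le Nh^rn^{o(1)}. \tag{15}$$

Let $\bar\chi_t$ indicate that the chain started at $\max(t_k,t-\ell)$ visits $t$. By the barriers, $\bar\chi_t=\chi_t$ outside an event of probability smaller than any power of $1/n$. The variables $\bar\chi_t(l_t-g_t^\top\xi_t/2)$ are $\ell$-dependent, so

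$$\operatorname{Var}\Big(\Lambda-\frac12\sum_t\bar\chi_tg_t^\top\xi_t\Big)\le C\ell Nh^r. \tag{16}$$

Put $\Omega_t=\operatorname{Cov}(\bar\chi_t\xi_t)$ and $\zeta_t=\Omega_t^{-1/2}\bar\chi_t\xi_t$. Since $\mathbb E\bar\chi_t\ge c$, Proposition 2 applies after padding to length $N$ with independent sign vectors. Let $Z$ be the Gaussian vector that it provides. The coupling depends on $\vartheta^0$ only.

For $t\ge t_k+\ell$, replacing the laws of the preceding $\ell$ cycles by $P_{\vartheta_t^0}$ changes $\mathbb E\bar\chi_t$ by at most $C\ell^2n^{-s_1}\le Ch$. The renewal theorem and the barriers then give $\mathbb E\bar\chi_t=1/\mathbb E_{\vartheta_t^0}\tau+O(h)$. Thus $\Omega_t=\mathcal I(\vartheta_t^0)+O(h)$ for these $t$. With $v_t=\mathcal I(\vartheta_t^0)^{1/2}g_t$, padded with zeros, it follows that

$$\mathbb E\Big(\sum_t\bar\chi_tg_t^\top\xi_t-\langle v,\zeta\rangle\Big)^2\le C(Nh^4+\ell h^2)\le C\ell Nh^r. \tag{17}$$

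We have $N\le nh^{1/s}$ and $s_1>1/2$, and $\mathcal I$ is Hölder of order $2a$. So (13) gives $|v_t-v_u|\le Ch(|t-u|/N)^a$ within the bin. Allowing for the single jump created by the padding, $\|\mathsf H_Mv\|^2\le Ch^2N(M/N)^{2a}$. Hence

$$\|\mathsf Av\|^2\le Ch^2N^{1-2a}\log N\le CNh^r\log N. \tag{18}$$

Let $\Lambda^G=\langle v,Z\rangle/2-\|v\|^2/4$. Then $e^{\Lambda^G}$ is the square root of the likelihood ratio of $\mathcal N(v,\mathrm{Id})$ with respect to $\mathcal N(0,\mathrm{Id})$. By (16)–(18) and Proposition 2,

$$\operatorname{Var}(\Lambda-\Lambda^G)\le C\ell^CNh^r .$$

The mean $m_0=\mathbb E(\Lambda-\Lambda^G)$ is bounded. Combine (15), Hölder's inequality and the bound $|e^x-e^y|\le e^{\max(x,y)}\min(1,|x-y|)$. This gives

$$\mathbb E\big(\sqrt{\mathcal L}-e^{m_0}e^{\Lambda^G}\big)^2\le Nh^rn^{o(1)}.$$

Both $\sqrt{\mathcal L}$ and $e^{\Lambda^G}$ have unit $L^2$ norm. Deleting the factor $e^{m_0}$ therefore multiplies the bound by at most $4$.

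Take these couplings independently over the bins. By sufficiency, the two likelihood processes on the common probability space define experiments equivalent to the original ones. Squared Hellinger distances are subadditive over products, and their sum is at most $nh^rn^{o(1)}\to0$.

We have proved the following local statement. On any union of bins, $\mathcal P_n$ restricted to $\|\vartheta-\vartheta^0\|_\infty\le h$ is asymptotically equivalent to white noise of level $n^{-1/2}$ with drift

$$\mathsf T(\vartheta_t^0)\,g_t\quad\text{on }[t/n,(t+1)/n). \tag{19}$$

Here $\mathsf T$ is any square matrix function with $\mathsf T^\top\mathsf T=\mathcal I$.

**Step 5: removing the localization.** Let $\gamma$ be known. On $[t/n,(t+1)/n)$, Proposition 1 gives

$$\Gamma(f(x))-\Gamma(f^0(x))=\sqrt{I(\vartheta^0_t)}\,g_t+O(h^{r/2}+n^{-s_1}).$$

The remainder is $o(n^{-1/2})$. Thus $\mathcal P_n$ and $\mathcal G_n$ are locally equivalent on any union of bins, uniformly in $f^0$.

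Use the estimator computed on the odd bins as the centre $f^0$, and apply the local kernels to the independent even bins. This gives

$$\mathcal P_n\approx\mathcal P_n^{\rm odd}\otimes\mathcal G_n^{\rm even}.$$

The experiment $\mathcal G_n^{\rm even}$ also provides an estimator with uniform error at most $h$, with probability tending to one. For each interval $\mathcal J\subset[0,1]$ with endpoints in $\mathbb Z/n$, require that the integral of $dZ-\Gamma(\hat f)\,dx$ over its part in the even bins have modulus at most $\sqrt{|\mathcal J|/n}\,\log n$. Then argue as in Step 2, applying (13) to $\hat f-f$ and using $\Gamma'\ge c$.

Exchanging the roles of the two parities gives $\mathcal P_n^{\rm odd}\otimes\mathcal G_n^{\rm even}\approx\mathcal G_n$. Together with Step 3, this proves Theorem 1(i).

Under the assumptions of Corollary 1, $\Gamma(f)-\Gamma(f^0)=\sqrt{I(f^0)}\sum_j\beta_j\phi_j+o(n^{-1/2})$ uniformly. The corollary follows by sufficiency. ∎

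### 4.5. Proof of Proposition 3

Take $\kappa<r'<r$. By (6), there are arbitrarily large $y$, each with a point $\theta$, such that $P_\theta(S>y)\ge2y^{-r'}$. Put $\delta=y^{-\varepsilon}$. For large $K$, the event $\{S>y,\ V\le K\log(1/\delta)\}$ has probability at least $y^{-r'}$.

Define $\varrho_1$ as in Section 4.2. On this event, Lemma 1 and Cauchy's estimates give $y<S\le C\delta/\varrho_1$, so that $\varrho_1<1/y<\delta$. By (8), we also have $\varrho_1\ge\delta^{1+CK}$.

Some $|\omega_t|$ equals $\delta$ at the nonzero endpoint of $Q_{\varrho_1}$. It is at least $\delta/2$ within distance $c\varrho_1$ of that point. The pigeonhole principle, applied to a geometric grid of $O(\log y)$ points, yields a deterministic $z\in Q_{1/y}$ with

$$P_\theta\Big(\max_{t\le\tau}|\omega_t(z)|\ge\delta/2\Big)\ge c\,y^{-r'}/\log y .$$

Let $T$ be the first time in the cycle at which $|\omega_T(z)|\ge\delta/2$. This time is predictable. Given the past, the log-likelihood ratio of $(Y_1,\dots,Y_T)$ is affine in $Y_T$, with slope $\omega_T(z)$. At most one value of $Y_T$ puts it in $(-\delta/4,\delta/4)$. That value has conditional probability at most $1-c$, since $\mu_T\ge\underline\mu$.

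Let $A$ be the more probable of the two events on which this log-likelihood ratio is at least $\delta/4$ or at most $-\delta/4$. Then $P_\theta(A)\ge y^{-r}$ for large $y$. The probabilities $P_\theta(A)$ and $P_{\theta+z}(A)$ differ by a factor of at least $e^{\delta/4}$. Exchanging the names of the two parameters if necessary completes the proof. ∎

### 4.6. Proof of Theorem 1(ii) and (iii)

For $s\le1/2$ we use the classical discretization obstruction (Brown and Low, 1996). Let $\theta$ be an interior point. For small $c$, the functions $\theta$ and $\theta+cn^{-s}\sin(\pi nx)$ belong to $\Sigma$. They give the same law in $\mathcal E_n$, while their laws in $\mathcal G_n$ stay a positive distance apart. It remains to prove (iii).

Choose exponents with

$$\max(\kappa,2,1/s)<r<r'<2+1/s,\qquad c_0=2+1/s-r',\qquad 0<\varepsilon<\tfrac14\min(r-2,\ r'-r,\ c_0).$$

Take $y,\theta,\theta'$ and $A$ from Proposition 3, and put

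$$\delta=y^{-\varepsilon},\qquad n=\lceil y^{r'}\rceil,\qquad m=\lfloor cy^{1/s}\rfloor .$$

Let $\phi$ be smooth, supported in $(0,1)$, with values in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. Draw independent uniform bits $\sigma_0,\dots,\sigma_{m-1}$ and set

$$f(x)=\theta'+(\theta-\theta')\sum_k\sigma_k\phi(mx-k).$$

For small $c$, this function belongs to $\Sigma$. Consider the following decision problem. The statistician selects $\lceil\delta^{-3}\rceil$ bits and guesses their values. The statistician wins if a fraction of at least $1/2+\delta/50$ of the guesses is correct.

**White noise.** Each bit is observed through an independent Gaussian shift of squared size at most $Cn/(my^2)\le Cy^{-c_0}$. With probability tending to one, all the posterior probabilities are within $y^{-c_0/3}=o(\delta)$ of $1/2$. The bits are independent given the data. By Chebyshev's inequality, the best winning probability tends to $0$.

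**GLARMA.** On the plateau of each bump, use the first $n_0=\lfloor n/(m\log^3y)\rfloor$ cycles. By (5), they all end within their plateaus with probability tending to one. Given the bits, they can therefore be coupled with independent samples from $P_\theta$ when $\sigma_k=1$, and from $P_{\theta'}$ when $\sigma_k=0$.

Mark each cycle that lies in $A$ with probability $y^{-r}/P_\theta(A)$. Flag a bump if it contains a marked cycle. Let $p_1$ and $p_0$ be the flagging probabilities for the two values of the bit. Since $n_0y^{-r}\le Cy^{2-r}=o(\delta)$,

$$p_1\sim n_0y^{-r},\qquad p_1\ge(1+\delta/5)\,p_0 .$$

The number of flags is binomial with mean at least $cy^{r'-r}/\log^3y\gg\delta^{-3}$. Given the flags, the flagged bits independently equal $1$ with probability at least $1/2+\delta/25$. Selecting flagged bits and guessing $1$ therefore wins with probability tending to one.

The two optimal winning probabilities differ by at most $\Delta(\mathcal E_n,\mathcal G_n)$. Hence this distance tends to $1$ along the chosen values of $n$. ∎

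### 4.7. Proof of Theorem 2

Put $h_1=h/\log n$. In both experiments, $\gamma$ can be estimated with error $o_P(h_1)$, by Step 2 and by $\tilde\gamma$ respectively. Draw a uniformly shifted grid of mesh $h_1$. With probability tending to one, the estimator identifies the cell that contains $\gamma$. It is therefore enough to prove equivalence under the restriction $|\gamma-\gamma^0|\le h_1$, uniformly in a known $\gamma^0\in\mathcal C$.

Let $\mathcal Z(\gamma^0)$ be white noise with drift $\Psi_{\gamma^0}(f,\gamma)$. Let $\mathcal Z^*$ be an independent $q$-dimensional white noise with drift $J(f,\gamma^0)^{1/2}(\gamma-\gamma^0)$. Both have noise level $n^{-1/2}$. Around $\vartheta^0=(f^0,\gamma^0)$, their joint drift differs from (19) by a known function plus $o(n^{-1/2})$, with

$$\mathsf T=\begin{pmatrix}\sqrt{\mathcal I_{\theta\theta}}&b^\top\\0&J^{1/2}\end{pmatrix}.$$

The Gaussian estimator of Step 5 still has error at most $h$, once its tolerance is increased by $Ch_1|\mathcal J|$. Step 5 thus gives $\mathcal E_n'\approx\mathcal Z(\gamma^0)\otimes\mathcal Z^*$.

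Locally, we may replace $f$ by $f^0$ in the drift of $\mathcal Z^*$, with error $O(h^{r/2})$. By sufficiency and continuity of $J$, the experiment $\mathcal Z^*$ is then locally equivalent to observing $\tilde\gamma$. Using the estimator from $\mathcal Z(\gamma^0)$, we may replace $\mathcal Z^*$ by $\tilde\gamma$ globally.

Finally, let $\gamma^1\in\mathcal C$ satisfy $|\gamma^1-\gamma^0|\le2h_1$. Locally, the drifts of $\mathcal Z(\gamma^1)$ and $\mathcal Z(\gamma^0)$ differ by a known function plus $O(h^{r/2})$. Step 5 shows that these experiments are asymptotically equivalent, uniformly in $\gamma^1$. Applying this conditionally on $\tilde\gamma$, with $\gamma^1=\bar\gamma$, gives $\mathcal E'_n\approx\mathcal G'_n$.

Now let $q=1$. Induction on $t$ gives

$$\partial W_t/\partial\gamma=1/\gamma-(1+1/\gamma)D_t .$$

So $\kappa'$ is the moment index of $D_t$, taken uniformly over $\mathcal C$. Sections 4.5 and 4.6 then apply, with a value of $\gamma$ that may depend on $y$. Only the Gaussian side of the decision problem needs a further check.

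Up to $o(1)$ in total variation, the law of $\tilde\gamma$ does not depend on the bits. Given $\tilde\gamma$, the term $b^\top(\gamma-\bar\gamma)$ adds $O_P(1/m)$ to the bound on each squared shift. Since $c_0<1/s$, this is $o_P(y^{-c_0})$, and the argument is unchanged. ∎

### 4.8. Proof of Proposition 4

**(a)** We have $\overline D_t\le1+\sum_j\gamma_jR_{t-j}\overline D_{t-j}$, and $\overline D_t$ is $\mathcal F_{t-1}$-measurable. Let $m_r^r$ be a deterministic bound on $\mathbb E[R_t^r\mid\mathcal F_{t-1}]$. By Minkowski's inequality, $\overline D_t$ is bounded in $L^r$ whenever $|\gamma|_1m_r<1$.

The Poisson moments give

$$m_2^2=1+1/\underline\mu,\qquad m_4^4=1+6/\underline\mu+7/\underline\mu^2+1/\underline\mu^3 .$$

By interpolation between $L^2$ and $L^4$, a strict inequality at $r=2$ persists for some $r>2$. Both claims follow.

**(b)** Put $\epsilon=e^{-\theta_-}$ and $\varphi(x)=1+c\epsilon e^{\gamma(1-x)}$, with $c$ chosen below. Fix $r>1$. As $\epsilon\to0$, uniformly in the past,

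$$\mathbb E[R_t^r\varphi(R_t)\mid\mathcal F_{t-1}]=1+\frac{r(r-1)+o(1)}{2\mu_t}+(c+o(1))\epsilon .$$

Also $\gamma^r=e^{-r\lambda\epsilon}$. Finally, $1+c/\mu_t\le\varphi(R_{t-1})$, with equality when $\eta_t=\theta_-$.

Suppose that $r<1+2\lambda$, and choose $r(r-1)/2<c<r\lambda$. For small $\epsilon$ there is $\rho<1$ with

$$\mathbb E[(\gamma R_t)^r\varphi(R_t)\mid\mathcal F_{t-1}]\le\rho\,\varphi(R_{t-1}).$$

The products $\prod_{u\le v<t}\gamma R_v$ therefore decay geometrically in $L^r$, uniformly in $\eta$. Their sum over $u$ is $\overline D_t$. Hence $\kappa\ge r$, and (H) holds if $r>2$.

Suppose that $r>1+2\lambda$. Choose $r\lambda<c<r(r-1)/2$ and $\eta_t\equiv\theta_-$. The reverse inequality then holds with some $\rho>1$. Put $\Phi_t=|D_t|^r\varphi(R_{t-1})$. Since $D_{t+1}=1-\gamma R_tD_t$, there are $\rho'>1$ and $C_\epsilon$ with

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_{t-1}]\ge\rho'\Phi_t-C_\epsilon .$$

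The variable $\Phi_2$ is unbounded, so it exceeds $C_\epsilon/(\rho'-1)$ with positive probability. Iterating on this event gives $\mathbb E\Phi_t\to\infty$, and thus $\kappa\le r$. ∎
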